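# Local versus Global Solution of Affine Heaviside Composite Optimization Problems: The Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case complexity of locally solving affine Heaviside composite optimization problems (A-HSCOPs) with rational data, a linear continuous part, and a polytope as domain. When the coefficients have mixed signs, the supremum may be unattained, and current methods aim at a local maximizer. We show that this is harder than solving the problem globally, unless the polynomial hierarchy collapses. Existence of a global maximizer is $\mathrm P^{\mathrm{NP}}$-complete, whereas existence of a local maximizer is $\Sigma_2^p$-complete, even with a single negative coefficient. With several negative coefficients and inner functions shared among the constraints, the hardness survives all small perturbations of the data. With nonnegative coefficients, computing a local maximizer is $\mathrm{FP}^{\mathrm{NP}}$-complete, like computing a global one.

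The same approach gives the exact complexity of three classical problems known to be NP-hard. Existence of a local optimizer is $\Sigma_2^p$-complete for quadratic programs and $\exists\forall\mathbb R$-complete for quartic polynomials. Computing a local optimizer of a quadratic function on a polytope is $\mathrm{FP}^{\mathrm{NP}}$-complete.

## 1 Introduction

We study maximization problems whose objective and constraints contain weighted indicators of piecewise affine inequalities. Problems with nonnegative weights were analyzed in [1], and the progressive integer programming (PIP) method of [2] computes their local maximizers. With weights of both signs, as in [3], the objective can fail to be upper semicontinuous and the feasible set can fail to be closed. For this case, Zheng, Liu, Wang and Pang [4] solve a sequence of integer programs (IPs). They show that an accumulation point is a local maximizer if it satisfies a local sign-invariance condition, or a stronger condition in the PIP version.

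These conditions concern a point that is unknown until the algorithm has run. The natural goal is a method that uses a moderate number of IPs and returns a local maximizer whenever one exists. We prove that no method using polynomially many IPs can do this unless the polynomial hierarchy collapses. Yet polynomially many IPs suffice to find the supremum and decide whether it is attained. This reversal of the usual order is possible because a problem with no global maximizer can still have local ones.

The closest earlier results concern smooth problems. Murty and Kabadi [5] showed that testing a given point for local optimality is coNP-hard. Pardalos and Vavasis [6] asked for the complexity of finding a local minimizer of a quadratic function on a polytope. Ahmadi and Zhang [7] proved this NP-hard. They also proved NP-hardness of deciding whether a quadratic program or a quartic polynomial has a local minimizer, while the cubic case reduces to semidefinite programming [8]. We strengthen each of these three lower bounds to a completeness theorem, and we borrow from [7] the use of homogeneity to exclude unwanted local optima.

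The complexity of KKT points and of stationarity tests for piecewise affine functions is studied in [9] and [10]. Conitzer [11] proved $\Sigma_2^p$-completeness for a related local notion, the existence of an evolutionarily stable strategy in a game. To our knowledge, the completeness results below are new.

### 1.1 Problem formulation and a sketch of the results

Write $H\triangleq\mathbf 1_{[0,\infty)}$. The A-HSCOP is

$$
\begin{array}{ll}
\underset{x\in P}{\text{maximize}} & \theta(x)\triangleq c^\top x+\displaystyle\sum_{j=1}^{J_0}\psi_{0j}H(\phi_{0j}(x))\\[2mm]
\text{subject to} & A_{i\bullet}x+\displaystyle\sum_{j=1}^{J_i}\psi_{ij}H(\phi_{ij}(x))\ge\eta_i,\qquad i=1,\dots,I.
\end{array}\tag{1}
$$

Here $P\subset\mathbb R^n$ is a nonempty polytope given by inequalities. Each $\phi_{ij}$ is a maximum of affine functions plus a minimum of affine functions. All data are rational and encoded in binary. Local maximizers need not be strict.

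The classes $\mathrm P^{\mathrm{NP}}$ and $\mathrm{FP}^{\mathrm{NP}}$ contain the decision and function problems solvable in polynomial time with an NP oracle, or equivalently with an IP solver. The class $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ contains $\mathrm P^{\mathrm{NP}}$, and equality would collapse the polynomial hierarchy. We call a search problem $\mathrm{FP}^{\mathrm{NP}}$-complete if some solution can be found in $\mathrm{FP}^{\mathrm{NP}}$, and every function in that class can be evaluated in polynomial time from an arbitrary solution of one instance.

- **Signs.** With affine inner functions and $I=0$, the local problem takes polynomial time if all coefficients have the same sign (Proposition 3). One negative coefficient among positive ones makes it $\Sigma_2^p$-complete (Theorem 5). The global problem always lies in $\mathrm{FP}^{\mathrm{NP}}$ (Proposition 2).

- **Perturbation.** With several constraints sharing their inner functions, there are hard instances whose answer is unchanged when each datum moves by up to $1/(100n)$ (Theorem 7).

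- **Semicontinuity.** With nonnegative coefficients and Heaviside constraints, finding a local maximizer is exactly as hard as finding a global one (Theorem 10).

- **Smooth problems.** The results extend to quadratic programs, where unboundedness takes the place of the negative coefficient (Theorem 11), and to quartic polynomials (Theorem 12).

Section 2 proves the upper bounds. Sections 3 and 4 treat mixed and nonnegative coefficients. Section 5 contains the smooth problems, and Section 6 applies the results to classification.

## 2 The Upper Bounds: Cell Decomposition

Let $\mathcal H$ be the family consisting of:

- the affine functions defining $P$;
- for each $\phi_{ij}$, all sums of one piece of its maximum and one piece of its minimum;
- the functions $A_{i\bullet}x+\sum_j\psi_{ij}z_j-\eta_i$ for all $i\ge1$ and all $z\in\{0,1\}^{J_i}$.

This family may be exponentially large, but each member is *short*, meaning that its encoding length is polynomial in that of (1). A *cell* is a maximal nonempty subset of $P$ on which each member has constant sign. Cells are relatively open and convex. On a cell, feasibility and all Heaviside terms are constant.

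**Lemma 1.** Every cell contains a short rational point, and this remains true if a short affine function is added to $\mathcal H$. If a cell contains a local maximizer, then all its points are local maximizers with the same objective value.

*Proof.* The closure of a cell is a polytope. Each vertex solves a nonsingular system of $n$ short equations and is therefore short. The barycenter of a maximal affinely independent set of vertices is short and lies in the cell.

Let $x,x'$ belong to one cell. For all small $d$, each member of $\mathcal H$ has the same sign at $x+d$ and $x'+d$. So these points are both feasible or both infeasible, and
$$\theta(x+d)-\theta(x)=\theta(x'+d)-\theta(x').$$
Thus $x$ is a local maximizer if and only if $x'$ is. In that case $\theta$ is constant on the cell, because it is affine there. ∎

**Proposition 2.** The following statements hold for (1).

**(A)** In $\mathrm{FP}^{\mathrm{NP}}$ one can decide feasibility, compute the supremum, decide whether it is attained, and find a global maximizer if it is.

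**(B)** Existence of a local maximizer is in $\Sigma_2^p$. So is existence of a local maximizer that is not global.

*Proof.* (A) The statement "some feasible $x$ has $\theta(x)\ge\alpha$" is in NP. Indeed, $\theta-\alpha$ agrees with an affine function on the cell of such an $x$. Adding that function to $\mathcal H$ gives a short certificate by Lemma 1.

The supremum over a cell is the value of a short affine function at a short vertex. Hence the overall supremum is a short rational, which bisection and continued fractions recover exactly. One more query decides attainment, and prefix search finds a short maximizer.

(B) We claim that a short feasible point $\bar x$ fails to be a local maximizer exactly when there is a short $x\in P$ such that

$$\bar x+\tau(x-\bar x)\ \text{ is feasible and better than $\bar x$ for all small }\tau>0.\tag{2}$$

Sufficiency is clear. For necessity, take better feasible points converging to $\bar x$, all in one cell $C$. Let $\kappa$ be the Heaviside part of $\theta$ on $C$ minus its value at $\bar x$. Then $\kappa\ge0$, and $(\bar x,x]\subset C$ for every $x\in C$. If $\kappa>0$, any short point of $C$ satisfies (2). If $\kappa=0$, the set $C\cap\{x:c^\top x>c^\top\bar x\}$ is nonempty, and any short point of it satisfies (2).

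Condition (2) can be checked in polynomial time. The signs of the affine pieces for small $\tau>0$ determine all Heaviside terms, after which the objective and constraints are affine in $\tau$. So local maximality of a short point is in coNP.

By Lemma 1, it suffices to guess a short local maximizer. For the second problem, guess in addition a short feasible point with a larger value. ∎

**Proposition 3.** Let $I=0$ and let all inner functions be affine. If the coefficients are all nonnegative or all nonpositive, then in polynomial time one can find a local maximizer or decide that none exists.

*Proof.* Discard zero coefficients, and write $\phi_1,\dots,\phi_J$ for the inner functions.

For positive coefficients we use the fixing step of [2] with no binary variables. Start from $S=\emptyset$. Maximize $c^\top x$ over $P\cap\{\phi_j\ge0,\ j\in S\}$, and replace $S$ by the set of all $j$ with $\phi_j\ge0$ at the solution. The set stops growing after at most $J+1$ linear programs. Near the final point no term switches on. Switching one off loses a fixed amount, and otherwise $c^\top x$ cannot increase. So this point is a local maximizer.

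For negative coefficients, discard the terms with $\phi_j\ge0$ throughout $P$. Suppose a remaining $\phi_j$ vanishes at $x$. A small move toward a point of $P$ with $\phi_j<0$ switches that term off and switches none on, so $x$ is not a local maximizer. The local maximizers are therefore the points of the face $F=\operatorname{argmax}_Pc^\top x$ at which no remaining $\phi_j$ vanishes.

Linear programming either finds a $\phi_j$ vanishing on all of $F$, or gives points $x^j\in F$ with $\phi_j(x^j)\ne0$. In the latter case, take their convex combination with weights proportional to $k^j$. Each $\phi_j$ vanishes there for at most $J$ values of $k$. Hence some $k\in\{1,\dots,J^2+1\}$ gives a local maximizer. ∎

## 3 The Mixed-Signed Problem: Completeness at the Second Level

Let $\Phi$ be a 3-CNF formula in variables $t_1,\dots,t_r$, and let $m\le r$. Call $y\in\{0,1\}^m$ a *witness* if no satisfying assignment begins with $y$. Deciding whether a witness exists is $\Sigma_2^p$-complete [12, 13].

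In this problem we may assume that $\Phi$ has a known satisfying assignment. To arrange this, add one new prefix variable to every clause, and split each resulting clause in two using a fresh non-prefix variable.

For a clause $C$, let $C(u,s)$ be the sum of $u_l$ over its positive literals and of $s-u_l$ over its negative literals. A binary vector $t$ satisfies the clause exactly when $C(t,1)\ge1$.

### 3.1 One negative coefficient

The construction places the prefixes $y$ at vertices of a cube and represents their extensions by directions leaving those vertices. Let $x=(y,u,s)\in[0,1]^{m+r+1}$. The $2r$ *light* inequalities are

$$u_l\le0,\qquad u_l\ge s\qquad(l\le r).$$

The *heavy* inequalities are

$$u_l\le s\ \ (l\le r),\qquad C(u,s)\ge s\ \ (C\in\Phi),\qquad u_i\le y_i,\quad s-u_i\le1-y_i\ \ (i\le m).$$

Define

$$\Lambda(x)\triangleq\#\{\text{violated light}\}+(r+1)\Big(\#\{\text{violated heavy}\}+\#\{i:0<y_i<1\}\Big).$$

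On the cube, the indicator of $0<y_i<1$ equals $1-H(-y_i)-H(y_i-1)$. Up to a constant, $-\Lambda$ is thus a combination of Heaviside terms with affine inner functions and coefficients $1$ or $r+1$.

**Lemma 4.** **(i)** All light and heavy inequalities hold at $(y,0,0)$, for every $y\in[0,1]^m$.

**(ii)** $\Lambda(y,u,s)\le r$ if and only if $y$ is binary and either $(u,s)=0$, or $s>0$ and $u/s$ is a satisfying assignment beginning with $y$.

*Proof.* Part (i) and the "if" direction of (ii) follow by substitution.

If $\Lambda\le r$, then $y$ is binary and all heavy inequalities hold. For $s=0$ they force $u=0$. For $s>0$, each $l$ violates at least one light inequality, hence exactly one. Together with $0\le u_l\le s$, this makes $u/s$ binary. The remaining heavy inequalities say that $u/s$ satisfies $\Phi$ and begins with $y$. ∎

**Theorem 5.** Consider instances of (1) in which $P$ is the unit cube, the inner functions are affine, and all data are integers of polynomially bounded magnitude.

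**(A)** Existence of a local maximizer is $\Sigma_2^p$-complete, even if $I=0$ and exactly one coefficient is negative.

**(B)** It is also $\Sigma_2^p$-complete if the objective is linear, $I=1$, and exactly one coefficient is negative. In the hard instances, the inner function of that term is nonzero at every local maximizer.

**(C)** Existence of a local maximizer that is not global is $\Sigma_2^p$-complete, even if the objective is linear, $I=1$, and all coefficients are positive.

*Proof.* Membership follows from Proposition 2.

(A) Maximize over the cube

$$\theta(y,u,s)=-s-\Lambda(y,u,s)-(r+1)H(-s).\tag{3}$$

Let $y$ be a witness, so that $\theta(y,0,0)=-(r+1)$. Consider $(y',u,s)$ with $\|y'-y\|_\infty<1$. If $s=0$, the last term of (3) gives $\theta\le-(r+1)$. If $s>0$, Lemma 4(ii) gives $\Lambda\ge r+1$, so $\theta<-(r+1)$. Hence $(y,0,0)$ is a local maximizer.

Conversely, let $\bar x=(y,u,s)$ be a local maximizer. If $s>0$, move slightly toward $(y,0,0)$. By Lemma 4(i) and convexity, no satisfied inequality becomes violated, and $-s$ increases. Thus $s=0$. We claim that

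$$\text{every binary $\hat y$ with }\|\hat y-y\|_\infty<1\text{ is a witness.}\tag{4}$$

Suppose instead that $\hat y$ extends to a satisfying assignment $t$. For small $\sigma\in(0,1)$, the point $x'=(y,\sigma t,\sigma)$ satisfies all heavy inequalities and violates exactly $r$ light ones. An inequality violated on the segment $(\bar x,x']$ must be violated at an endpoint. Hence $\Lambda\le\Lambda(\bar x)+r$ on this segment. The last term of (3) vanishes there, so
$$\theta\ge\theta(\bar x)+1-\sigma\quad\text{on }(\bar x,x'].$$
This contradicts local maximality and proves (4).

(B) Consider

$$\text{maximize } s\quad\text{subject to}\quad-\Lambda(y,u,s)-(r+1)H(s-1)\ge-r.\tag{5}$$

Its feasible set is $\{\Lambda\le r,\ s<1\}$. By Lemma 4(ii), a feasible point with $s>0$ is improved by scaling up $(u,s)$. A feasible point with $s=0$ has the form $(y,0,0)$ with $y$ binary. It is a limit of feasible points with $s>0$ exactly when $y$ is not a witness. So the local maximizers are precisely the points $(y,0,0)$ with $y$ a witness. At each of them $s-1=-1$.

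(C) Delete the term $H(s-1)$ from (5). The new feasible points have $s=1$ and are global maximizers. They exist because $\Phi$ is satisfiable. The non-global local maximizers are those found in (B). ∎

In (3) and (5) the global problem is trivial. The suprema are $-r$ and $1$, neither is attained, and the known satisfying assignment gives a maximizing sequence.

**Corollary 6.** Suppose a deterministic polynomial-time algorithm with an NP oracle returns a point within $\ell_\infty$-distance less than $1/2$ of a local maximizer, whenever one exists, on the instances of Theorem 5(A) or on those of Theorem 5(B). Then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

*Proof.* Run the algorithm on (3) or (5) for its allotted time. Round the $y$-part of its output, and test with one more query whether the result is a witness. By (4), or by the description of the local maximizers of (5), the test succeeds exactly when a witness exists. Hence $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. ∎

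The oracle can solve the full and partial IPs of [4], including their proximal terms. Every local maximizer of (5) also meets the conditions that [4] places on accumulation points: no negative term is active, and each inner function has a single piece. Those convergence theorems assume that such a point is approached, and Corollary 6 shows that approaching one is the hard part.

### 3.2 Stability under perturbation

The instances above are degenerate, so one might hope that perturbing the data removes the difficulty. Suppose that all rows use one list of affine inner functions, as when the same predictions enter several performance measures. A *$\delta$-perturbation* changes each entry of $c$, $A$, $(\psi_{ij})$ and $\eta$, and each coefficient of each listed function, by at most $\delta$. Zero entries may change too.

**Theorem 7.** From $(\Phi,m)$ one can construct in polynomial time an instance on $P=[-1,1]^n$ with the following property for $\delta=1/(100n)$. Each of its $\delta$-perturbations has a local maximizer if and only if a witness exists.

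*Proof.* Use variables $x_0,\dots,x_r$, so that $n=r+1$, and put $U=\{0,m+1,\dots,r\}$. The inner functions are $\phi_l=x_l$ for all $l$ and $\chi_l=-x_l-\frac12$ for $l\in U$. With $\zeta_l\triangleq H(\phi_l)$, the instance is

$$
\begin{array}{ll}
\text{maximize}&-\sum_{l=0}^r x_l-\sum_{l\in U}\zeta_l+(n+1)\sum_{l=1}^m\zeta_l\\[1mm]
\text{subject to}&-H(\chi_l)\ge-\frac12,\quad \zeta_l-\zeta_0\ge-\frac12\qquad(l\in U),\\[1mm]
&\zeta_0+C((\zeta_1,\dots,\zeta_r),1)\ge\frac12\qquad(C\in\Phi).
\end{array}
$$

Fix a perturbation, and keep the same symbols for the perturbed inner functions. For given Heaviside values, each row changes by at most $4n\delta<\frac12$. So a point is feasible exactly when all $\chi_l<0$ and one of the following holds:

- $\zeta_l=1$ for all $l\in U$;
- $\zeta_0=0$ and $(\zeta_1,\dots,\zeta_r)$ satisfies $\Phi$.

On $P$, each inner function changes by at most $1/50$. Given a feasible $\bar x$, define $\xi_l=x_l$ if $|\bar x_l|=1$, and $\xi_l=\phi_l$ otherwise. In the first case $\phi_l(\bar x)\ne0$.

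The Jacobian of $\xi$ is $\mathrm{Id}+E$, where all absolute row and column sums of $E$ are at most $1/100$. Thus $\xi$ is a system of affine coordinates. In these coordinates the linear part of the objective has gradient $(\mathrm{Id}+E^\top)^{-1}c$. Its entries lie within $1/25$ of $-1$, so they are negative.

Let $\bar x$ be a local maximizer and let $l\in U$. Since $\chi_l(\bar x)<0$, we have $\bar x_l>-1$. If $\phi_l(\bar x)\ne0$, a small decrease of $\xi_l$ alone stays in $P$, preserves all Heaviside values, and improves the objective. Hence $\phi_l(\bar x)=0$ for all $l\in U$.

Suppose that $(\zeta_1,\dots,\zeta_m)$ extends to a satisfying assignment $t$. Decrease slightly $\xi_0$ and those $\xi_l$ with $l>m$ and $t_l=0$. The new point is feasible, and the Heaviside part of the objective rises by at least $1-\delta$. This is a contradiction, so $(\zeta_1,\dots,\zeta_m)$ is a witness.

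Conversely, let $y$ be a witness. Define $\bar x$ by the equations $x_l=-1$ for $1\le l\le m$ with $y_l=0$, and $\phi_l=0$ for all other $l$. The solution lies within $1/25$ of the unperturbed one in each coordinate, so it is in $P$ and feasible.

Near $\bar x$, Heaviside values can only fall. If one of $\zeta_1,\dots,\zeta_m$ falls, the Heaviside part changes by at most
$$-(n+1-\delta)+n(1+\delta)<-\tfrac12.$$
Otherwise feasibility and the witness property force all Heaviside values to stay fixed. Then $\xi\ge\xi(\bar x)$, and the linear part does not increase. So $\bar x$ is a local maximizer. ∎

## 4 The Semicontinuous Problem: Local Is as Hard as Global

With nonnegative coefficients, a feasible instance has a global maximizer. Proposition 2 then finds a local maximizer in $\mathrm{FP}^{\mathrm{NP}}$. We show that this bound is tight.

Let $\Phi$ now be any 3-CNF formula. Let $t^*$ be its lexicographically largest satisfying assignment, with $t^*=0$ if there is none. By Krentel [14], computing $t^*$ is $\mathrm{FP}^{\mathrm{NP}}$-complete, and deciding a prescribed bit of $t^*$ is $\mathrm P^{\mathrm{NP}}$-complete. The restriction to 3-CNF is harmless, since auxiliary variables can be ordered last.

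We treat a quadratic program at the same time, for use in Section 5. Define

$$K\triangleq\{(u,s):0\le u_l\le s\ \ \forall l,\ \ C(u,s)\ge s\ \ \forall C\in\Phi\},$$

$$\gamma(t)\triangleq1-5\sum_lt_l(1-t_l),\qquad Q(u,s)\triangleq s^2-5\sum_lu_l(s-u_l).$$

Then $Q(st,s)=s^2\gamma(t)$.

**Lemma 8.** Let $(t,1)\in K$ with $\gamma(t)\ge0$. Then no $t_l$ lies in $[\frac13,\frac23]$, and the nearest binary vector $\hat t$ satisfies $\Phi$. If $t\ne\hat t$, then $\gamma$ increases strictly along the segment from $t$ to $\hat t$.

*Proof.* On $[\frac13,\frac23]$ we have $t_l(1-t_l)\ge\frac29>\frac15$, which gives the first claim. Each clause has a literal of value at least $\frac13$, hence above $\frac23$, and this literal is true in $\hat t$. Every nonzero term $t_l(1-t_l)$ decreases along the segment. ∎

Let $\Pi$ be the polytope of $r$ blocks $(u^i,s_i)$ defined by

$$(u^i,s_i)\in K,\qquad s_i\le1,\qquad u^i_i=s_i\qquad(i\le r),$$

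$$2s_i+s_j-2u^j_i\le2\qquad(i<j).\tag{6}$$

Block $i$ will compute the bit $t_i^*$. The coupling (6) passes this bit to later blocks, but it does not let them obstruct block $i$ near $s_i=0$. With $\omega_i\triangleq14^{r-i}$, consider

$$\underset{\Pi}{\text{maximize}}\ \sum_i\omega_is_i\quad\text{subject to}\quad H(-u^i_l)+H(u^i_l-s_i)\ge1\quad\forall\,i,l,\tag{7}$$

$$\underset{\Pi}{\text{maximize}}\ \sum_i\omega_iQ(u^i,s_i).\tag{8}$$

The origin is feasible for both problems.

**Lemma 9.** Every local maximizer of (7) or (8) has $(s_1,\dots,s_r)=t^*$ and is a global maximizer.

*Proof.* Multiplying a block by a factor in $[0,1]$ preserves feasibility. For (6), this holds because $s_i$ does not increase and the inequality is automatic when $s_j-2u^j_i\le0$.

Take a local maximizer, and write $t^j=u^j/s_j$ when $s_j>0$. In (7), each $t^j$ is binary. In (8), $\gamma(t^j)\ge0$, since otherwise shrinking block $j$ would improve the objective. So Lemma 8 applies in both cases. Assume inductively that $s_l=t^*_l$ for all $l<i$.

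Suppose first that $s_i>0$, and let $\hat t$ be the rounding of $t^i$. It satisfies $\Phi$ and has $\hat t_i=1$. For $l<i$ with $t_l^*=1$, inequality (6) gives $t^i_l\ge\frac12$, so $\hat t_l=1$. Lexicographic maximality now forces $t^*_i=1$. In particular, $t_i^*=0$ implies $s_i=0$.

Moving $t^i$ toward $\hat t$ with $s_i$ fixed stays in $\Pi$. Indeed, the earlier $s_l$ are binary, and the couplings with later blocks involve block $i$ only through $s_i$. Lemma 8 and local maximality therefore give $t^i=\hat t$.

Now suppose that $t^*_i=1$ and $s_i<1$. If $s_i=0$, put $t^i=t^*$. In either case, for every $\sigma\in[0,1]$, the block $\sigma(t^i,1)$ satisfies its own constraints and its couplings with earlier blocks.

If $s_i<\frac12$, a small increase of $s_i$ along this ray also satisfies the later couplings, and it improves the objective.

If $s_i\ge\frac12$, increase $s_i$ by a small $\tau$. Scale each later block so that $s_j$ falls by $\min\{s_j,6\tau\}$. The coupling of $i$ and $j$ reads
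$$2s_i+s_j(1-2t^j_i)\le2.$$
It is automatic if the new $s_j$ is zero or if $t_i^j>\frac23$. Otherwise $1-2t^j_i>\frac13$, so its left side does not increase. Hence the new point is feasible. In both problems, block $i$ gains at least $\omega_i\tau$, while the later blocks lose at most
$$12\tau\sum_{j>i}\omega_j<\tfrac{12}{13}\,\omega_i\tau.$$
Both cases contradict local maximality, so $s_i=1$.

Thus $s=t^*$, and all local maximizers have the value $\sum_i\omega_it^*_i$. A global maximizer exists and is one of them, so they are all global. ∎

**Theorem 10.** **(A)** Computing a local maximizer of a feasible instance of (1) with nonnegative coefficients is $\mathrm{FP}^{\mathrm{NP}}$-complete. This holds even if the inner functions are affine, a feasible point is given, and every local maximizer is global.

**(B)** With mixed signs, existence of a global maximizer of (1) is $\mathrm P^{\mathrm{NP}}$-complete.

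*Proof.* The upper bounds are Proposition 2(A), and Lemma 9 gives the hardness in (A).

For (B), add the constraint $-H(s_k-1)\ge0$ to (7). If $t_k^*=0$, the maximizers of (7) remain feasible. If $t^*_k=1$, all of them are removed, but shrinking block $k$ slightly shows that the supremum is unchanged. So a global maximizer exists exactly when $t_k^*=0$. ∎

## 5 Extension: Quadratic and Quartic Problems

Attainment can also fail because the domain is unbounded, and this has the same effect as a negative coefficient. A *quadratic program* (QP) here maximizes a rational quadratic function $f$ over a rational polyhedron $\{x:Bx\le b\}$. We use three published facts.

- A point is a local maximizer of a QP if and only if it is a KKT point and $d^\top\nabla^2f\,d\le0$ on its critical cone [15].
- Deciding whether a QP has a feasible point with $f\ge\alpha$ is in NP [16].
- A feasible QP that is bounded above attains its supremum [17].

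**Theorem 11.** **(A)** Existence of a local maximizer of a QP is $\Sigma_2^p$-complete, whereas existence of a global maximizer is in coNP.

**(B)** For QPs on polytopes, existence of a local maximizer that is not global is $\Sigma_2^p$-complete.

**(C)** For QPs on nonempty polytopes, computing a local maximizer is $\mathrm{FP}^{\mathrm{NP}}$-complete, even if every local maximizer is global.

*Proof.* We begin with the upper bounds. Let a local maximizer have active set $\mathcal I$ and a multiplier with support $\mathcal S$. Its critical cone is
$$\{d:B_{\mathcal I}d\le0,\ B_{\mathcal S}d=0\}.$$
The KKT pairs with these index sets are described by linear equations and strict inequalities, so they include a short pair. All of them give local maximizers. They share one value, because for any two such points
$$f(x')-f(x)=\tfrac12(\nabla f(x)+\nabla f(x'))^\top(x'-x)=0.$$
Failure of the second-order condition is in NP by [16]. Thus we may guess a short local maximizer and verify it in coNP.

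In particular, a QP with a global maximizer has a short one. On a polytope, such a point certifies that another point is not global, and it can be found in $\mathrm{FP}^{\mathrm{NP}}$. A feasible QP has no global maximizer exactly when it is unbounded. This happens exactly when $f$ reaches a computable threshold exceeding its value at every short point, which is an NP condition.

Hardness in (C) is Lemma 9 for (8). For (A) and (B), take $(\Phi,m)$ as in Section 3, and maximize

$$f(y,u,s)=Q(u,s)-\sum_{i\le m}\big[y_i(s-u_i)+(1-y_i)u_i\big]-\sum_{i\le m}y_i(1-y_i)$$

over $[0,1]^m\times K$. For (B), add the constraint $s\le3$. With $u=st$, we have

$$f=s^2\gamma(t)-s\,a(y,t)-\sum_iy_i(1-y_i),\qquad a(y,t)\triangleq\sum_{i\le m}\big[y_i(1-t_i)+(1-y_i)t_i\big]\ge0.$$

Since $f$ is strictly convex in each $y_i$, every local maximizer has binary $y$.

Consider a local maximizer with $s>0$. Then $\gamma(t)\ge0$, since otherwise decreasing $s$ would improve $f$. Suppose $s$ is not at an upper bound. The convex function $\sigma\mapsto\sigma^2\gamma-\sigma a$ then has an interior local maximum, so $\gamma=a=0$. Thus $t$ begins with $y$ and $t\ne\hat t$. Moving toward $\hat t$ keeps $a=0$ and increases $\gamma$, a contradiction.

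This leaves $s=3$ in (B). There
$$\partial f/\partial y_i=(2y_i-1)+3(2t_i-1)$$
has the sign of $2t_i-1$ by Lemma 8, so $y_i=\hat t_i$. Moving toward $\hat t$ does not increase $a$, so local maximality forces $t=\hat t$. The value is then $9$, which is the global maximum.

It remains to examine the points $(y,0,0)$ with $y$ binary, where $f=0$. If $y$ extends to a satisfying assignment $t$, then $f(y,\tau t,\tau)=\tau^2>0$, so the point is not a local maximizer.

If $y$ is a witness, take a feasible $(y',st,s)$ with $\|y'-y\|_\infty\le\frac12$ and $s\le\frac13$. If $s=0$ or $\gamma(t)<0$, then $f\le0$. Otherwise $\hat t$ satisfies $\Phi$, so it differs from $y$ in some coordinate $i\le m$. This gives $a(y',t)\ge\frac13$, and hence $f\le s^2-s/3\le0$.

So $(y,0,0)$ is a local maximizer exactly when $y$ is a witness. In (B) it is not global, because $\Phi$ is satisfiable. ∎

For polynomials of degree four, the appropriate class is $\exists\forall\mathbb R$. It consists of the problems reducible in polynomial time to the truth of a sentence $\exists x\,\forall y\,\varphi(x,y)$ over the reals, where $\varphi$ is quantifier-free. It contains $\Sigma_2^p$. Schaefer and Štefankovič [18] show, up to an affine change of variables, that deciding

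$$\exists x\in[-1,1]^n\ \ \forall y\in[-1,1]^k:\quad F(x,y)\ne0\tag{9}$$

for an integer polynomial $F$ of bounded degree is complete for this class.

**Theorem 12.** Deciding whether an integer polynomial of degree four has an unconstrained local minimizer is $\exists\forall\mathbb R$-complete.

*Proof.* The definition of a local minimizer is an $\exists\forall$ sentence, which gives membership. For hardness, start from (9).

We first build a system of equations of degree at most two in variables $v_1,\dots,v_M$. The first $n$ variables stand for $x$. Further variables stand for each $y_j$ and for a companion $y'_j$, with $y_j^2+y_j'^2=1$. Others represent the monomials of $F$, each defined by one multiplication. Add the equation $F=0$, now linear in these variables. Finally, add one slack variable and the equation $\sum_lv_l^2=M$.

For $x\in[-1,1]^n$, every variable except the slack has magnitude at most one. So the system has a solution beginning with $x$ exactly when $F(x,\cdot)$ has a zero in $[-1,1]^k$.

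Homogenize the equations to quadratic forms $g_j(z)$ in $z=(z_0,\dots,z_M)$. By the last equation, a common zero with $z_0=0$ must be $z=0$. With additional variables $x'\in\mathbb R^n$ and $\lambda,w\in\mathbb R$, define the quartic

$$p\triangleq\sum_{i=1}^n(x_i^2+x_i'^2-1)^2+\underbrace{\sum_{i=1}^n(z_i-x_iz_0)^2+(w-\lambda z_0)^2}_{\alpha}+\underbrace{\sum_jg_j(z)^2-w^2z_0^2}_{\beta}.$$

Suppose $\bar x$ satisfies the condition in (9). Then $\sum_i(z_i-\bar x_iz_0)^2+\sum_jg_j(z)^2$ is positive on the unit sphere. By compactness and homogeneity, there is $\kappa>0$ such that
$$\sum_i(z_i-x_iz_0)^2+\sum_jg_j(z)^2\ge\kappa\|z\|^4$$
for all $x$ near $\bar x$ and $\|z\|\le1$. Using $w^2\le2(w-\lambda z_0)^2+2\lambda^2z_0^2$, we obtain
$$p\ge(\kappa-2\lambda^2)\|z\|^4+(1-2z_0^2)(w-\lambda z_0)^2.$$
This is nonnegative for small $\lambda$ and $z$. So $p$ has a local minimum of value zero at $x=\bar x$, $x_i'=(1-\bar x_i^2)^{1/2}$, $(\lambda,z,w)=0$.

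Conversely, take any local minimizer. Scaling $(z,w)$ by $\sqrt\sigma$ replaces $\alpha+\beta$ by $\sigma\alpha+\sigma^2\beta$. Local minimality at $\sigma=1$ gives $\alpha+2\beta=0$ and $\beta\ge0$. Since $\alpha\ge0$, both vanish.

If $z_0\ne0$, we can lower $p$ by increasing $|\lambda|$ slightly while keeping $w=\lambda z_0$. Hence $z_0=0$. Then $\alpha=0$ gives $w=0$, and $\beta=0$ gives $z=0$. It follows that $(x,x')$ locally minimizes the first sum in $p$. That sum must therefore vanish, and so $x\in[-1,1]^n$.

Suppose the system had a solution $v$ beginning with $x$. Take $\lambda'\ne0$ near $\lambda$, and set $z=\tau(1,v)$ and $w=\lambda'\tau$. This gives $p=-\lambda'^2\tau^4<0$ at points arbitrarily close to the local minimizer, a contradiction. Hence (9) holds. ∎

## 6 Case Study for Binary Classification

Consider the rule that assigns a sample $X$ to class 1 if $w^\top X\ge0$ and to class 2 otherwise. Ties thus go to the smaller label, as in [4]. The weight vector $w$ ranges over a polytope that is part of the input.

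**Corollary 13.** Existence of a local optimizer is $\Sigma_2^p$-complete for each of the following problems.

**(A)** Maximize the number of correctly classified samples minus $\|w\|_1$.

**(B)** Minimize $\|w\|_1$ subject to the precision of class 1 being defined and at least $1/2$.

*Proof.* For membership, add the coordinate functions to $\mathcal H$. The norm is then affine on the closure of each cell, and the proofs of Lemma 1 and Proposition 2(B) apply.

(A) Let $w=(1,y,\mathbf 1-y,u,\mathbf 1-u,s)$ with $(y,u,s)$ in the unit cube. Then $\|w\|_1$ equals $s$ plus a constant, and each inner function of (3) has the form $w^\top X$. Represent a term with coefficient $\psi$ by $|\psi|$ copies of its sample $X$. Label them 1 if $\psi>0$ and 2 otherwise. The resulting objective equals (3) up to a constant.

(B) Replace the last coordinate of $w$ by $1-s$, and represent the terms of (5) in the same way. Once constants are collected, the right-hand side of (5) is a positive integer $\eta$. Add $\eta$ copies of $X=(1,0,\dots,0)$ with label 2. These are always assigned to class 1, so the precision is defined. The constraint of (5) now says that true positives are at least as numerous as false positives. ∎

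The continuous term is essential here. Without it, as in the experiments of [4], the objective takes finitely many values and every feasible instance has a global maximizer.

## 7 Summary

For A-HSCOPs with rational data and a linear continuous part, the signs of the coefficients determine how local and global solution compare in the worst case. With nonnegative coefficients, both tasks are $\mathrm{FP}^{\mathrm{NP}}$-complete. One negative coefficient leaves the global problem at that level but makes existence of a local maximizer $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, a method that solves polynomially many IPs must therefore restrict the instances or accept a weaker solution concept. Quadratic programs show the same separation once the domain may be unbounded, and for quartic polynomials the local existence problem is $\exists\forall\mathbb R$-complete.
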